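# A Nested State Aggregation Algorithm for Policy Evaluation with Few Bellman Backups

Claude

*Autonomous unpublished manuscript*

## Abstract

Value iteration needs about $H=1/(1-\gamma)$ applications of the Bellman operator to halve its error. This rate is known to be optimal, even for a fixed policy, among methods whose iterates lie in the span of earlier residuals. Whether methods outside that class can do better has remained open. We show that they can. We give a randomized algorithm that evaluates any policy on $n$ states using $H^{o(1)}$ applications of its Bellman operator per halving, whenever $\log n=H^{o(1)}$. It has no other access to the model and needs no reversibility, sparsity or mixing assumption. The algorithm nests global updates and cheap approximate updates, and it groups states by their current values so that the approximations can be reused. We also prove that deterministic algorithms need $\Omega(H)$ applications, as do randomized algorithms for optimal control.

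## 1 Introduction

Many methods for large Markov decision processes (MDPs) touch the model only through *backups*: they submit a vector $V$ and receive its image $TV$ under the Bellman operator. This access is natural when the transition matrix is too large to write down but easy to apply, as with convolutions or Kronecker products. Value iteration reduces its error by a factor $\gamma$ per backup, so its cost is linear in the horizon $H=1/(1-\gamma)$.

Goyal and Grand-Clément [8] and Lee and Ryu [12] showed that this rate cannot be improved under a *span condition*, which confines each iterate to linear combinations of earlier iterates and their backups. The bound of [12] holds already for MDPs with one action, that is, for policy evaluation. Lee and Ryu leave open whether an algorithm that violates the condition can break their bound.

This paper answers that question with an algorithm that resembles the adaptive aggregation method of Chen, Gaebler, Peng, Sun and Ye [2]. Their method alternates global Bellman updates with cheaper updates of a reduced system. Between the two phases, it merges states whose current values fall in the same short interval. This merging is nonlinear, so the span condition does not cover it.

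We nest a similar alternation over a sequence of growing horizons. At each horizon, the cheap updates use a sparse random model built from calls to the previous level. These models are expensive and must be reused, but a random model is accurate only on vectors chosen independently of it. Grouping states by value restores independence: with high probability, the aggregated vector is the one that exact computation would have produced.

Our results determine the exponent of $H$ in all four cases below. The table gives the worst-case number of backups needed for error $H/10$, with costs in $[0,1]$ and at most $CH^3$ states, for a large constant $C$.

| | Deterministic | Randomized |
|---|---|---|
| Policy evaluation | $\Theta(H)$ (Theorem 2) | $H^{o(1)}$ (Theorem 1) |
| Optimal control | $\Theta(H)$ | $\Theta(H)$ (Theorem 3) |

### 1.1 Related literature

To our knowledge, the best earlier bound for general policy evaluation from backups alone is $\min\{n+1,\,O(H\log(1/\varepsilon))\}$. Reversible chains admit $\sqrt H$ acceleration [8], and symmetric Laplacian systems can be solved with polylogarithmically many matrix-vector products [9]. General linear systems, by contrast, can require $n$ products when the transpose is unavailable, even if they are perfectly conditioned [6]. Recent algorithms for $\ell^\infty$ contractions [3, 7] use a number of queries polynomial in $n$, which for evaluation does not improve on $n+1$.

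The closest work is that of Jin, Karmarkar, Sidford and Wang [11], which builds on variance-reduced value iteration [15]. They reduce an MDP to problems of shorter horizon and reuse samples across these problems, trading matrix-vector products against calls to a transition sampler. Our model has no sampler. We extract samples from products, and we do so for the long-horizon kernels as well, which allows the reduction to be repeated.

Several of our tools come from elsewhere. Saks and Zhou [14] used randomly shifted rounding to reuse randomness in matrix powering. Sampling from a linear sketch by random rescaling comes from streaming algorithms [1, 10], as does the bitwise recovery of a heavy index [5]. Our recursion has the shape of the directed Laplacian solver of Cohen et al. [4], which reads the entries of the matrix. The lower bounds use resisting oracles in the style of [13].

## 2 Preliminaries

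### 2.1 Markov decision process

An MDP has states $\mathcal S=\{0,\dots,n-1\}$, a finite action set $\mathcal A$, costs $r(s,a)\in[0,1]$, transition vectors $P_{s,a}$ and a discount factor $\gamma<1$. Its Bellman operator is
$$(TV)(s)=\min_{a\in\mathcal A}\big(r(s,a)+\gamma P_{s,a}^\top V\big),$$
with fixed point $V^*$. We write $\|\cdot\|$ for the $\ell^\infty$ norm. Since $T$ is a $\gamma$-contraction,
$$\tfrac12\|TV-V\|\le\|V-V^*\|\le H\|TV-V\|.\tag{1}$$
We assume $n\ge2$ and $\gamma\ge1/2$, and set $L=\log_2(nH)\ge2$.

An algorithm knows $n$ and $\gamma$ and learns everything else through backups. It may compute with real numbers and, if randomized, draw uniform and exponential variables.

In *policy evaluation* there is one action, so $TV=r+\gamma PV$ for a stochastic matrix $P$. One backup gives $r=T0$, and each further backup gives a product $Px=(Tx-r)/\gamma$.

### 2.2 State aggregation

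Fix a width $\Delta>0$, draw an offset $\omega$ uniformly from $[0,1)$, and cut the line into the intervals $[(i+\omega)\Delta,(i+1+\omega)\Delta)$, $i\in\mathbb Z$. Given a vector $V$, the states whose values share an interval form a mega-state. The vector $\mathrm{Agg}_\Delta(V)$ assigns each state the midpoint of its interval. This is the value-based aggregation of [2] with the random offset of [14].

For a stochastic matrix $R$, the *aggregated oracle* $\mathcal O(R,\eta)$ answers a request $x\ne0$ with $\mathrm{Agg}_{\eta\|x\|}(Rx)$, using a fresh offset. It answers $x=0$ with $0$. Its error is at most $\eta\|x\|/2$.

## 3 Algorithm design

We first show how an aggregated oracle yields a sparse model of its matrix. We then use such models to simulate the oracle for a longer horizon, and finally state the convergence guarantee.

### 3.1 A random aggregation algorithm

If the $E_u$ are independent standard exponential variables, the state $u$ that maximizes $R(s,u)/E_u$ has law $R(s,\cdot)$. Algorithm 1 looks for this maximizer in all rows at once, by comparing the total weights of random mega-states.

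> **Algorithm 1: Sparse Model by Random Aggregation**
>
> Input: a routine for products with $R$, a number $\theta\in(0,1)$ and an integer $K$.
>
> 1. Set $M=\lceil64\,\theta^{-9}(1+\ln(n/\theta))^2\rceil$.
> 2. For $i=1,\dots,K$:
>    - For each state $u$, independently draw $E_u\sim\mathrm{Exp}(1)$ and a uniform label $h(u)\in\{1,\dots,M\}$. Set $w(u)=\min\{1/E_u,\,n/\theta\}$.
>    - For $b=1,\dots,\lceil\log_2n\rceil$:
>      - Split $\mathcal S$ into $2M$ mega-states according to $h(u)$ and the $b$-th bit of $u$.
>      - For each mega-state $G$, request the product with the vector equal to $w$ on $G$ and $0$ elsewhere.
>      - For each $s$, find a mega-state with the largest answer in coordinate $s$. Take its bit as the $b$-th bit of $F_i(s)$.
>    - If $F_i(s)\ge n$, reset it to $s$.
> 3. Return the stochastic matrix $Q$ given by $(Qx)(s)=\frac1K\sum_{i}x(F_i(s))$.

**Proposition 1.** *Suppose the requests of Algorithm 1 are answered by $\mathcal O(R,\eta)$ with $\eta\le\theta^4/(4n)$. Then, for every fixed $x$,*
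$$\Pr\big(\|(Q-R)x\|>12\theta\|x\|\big)\le2n\,e^{-2K\theta^2}.$$

The vector $x$ must be fixed before $Q$ is drawn. The rows of $Q$ have at most $K$ nonzero entries, so $Q$ can be far from $R$ in operator norm.

### 3.2 Value iteration with nested aggregation

Fix an integer $J$ with $1\le J\le\lceil\sqrt{\log_2H}\,\rceil$, and put $B=H^{1/J}$ and $\beta=1-1/B$. For $0\le j\le J$, let $\gamma_j=1-B^{-j}$ and
$$R_j=(1-\gamma_j)P(I-\gamma_jP)^{-1}.$$
This stochastic matrix runs the chain for a geometric number of steps with mean $B^j$. At the two ends of the sequence,
$$R_0=P,\qquad (I-\gamma P)^{-1}=I+\gamma HR_J.\tag{2}$$
Since $\gamma_{j+1}=\gamma_j+\beta(1-\gamma_j)$, we have $I-\beta R_j=(I-\gamma_{j+1}P)(I-\gamma_jP)^{-1}$. Hence $(I-\beta R_j)R_{j+1}=(1-\beta)R_j$, and $y=R_{j+1}x$ solves
$$y=R_j\big((1-\beta)x+\beta y\big).\tag{3}$$
Thus a product with $R_{j+1}$ is a policy evaluation problem for $R_j$ with horizon only $B$.

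Let $X=(nH)^c$, where $c$ is the absolute constant supplied by Lemma 1 in the appendix. The remaining parameters are
$$\theta=\frac1{48B},\qquad K=\lceil3\theta^{-2}\ln X\rceil,\qquad \eta_j=X^{-5(J-j+1)},\qquad m=\lceil\log_2(1/\eta_0)\rceil.$$

Algorithm 2 solves (3) by alternating two phases. The global phase computes a residual with one call to the level below. The cheap phase runs value iteration on a stored model and uses no backups.

> **Algorithm 2: $\mathrm{Product}(j,x)$**
>
> 1. If $x=0$, return $0$.
> 2. If $j=0$, set $y=(Tx-r)/\gamma$.
> 3. If $j\ge1$, set $y=0$ and, for $t=1,\dots,m$:
>    - *Global phase.* Set $g=\mathrm{Product}\big(j-1,(1-\beta)x+\beta y\big)-y$.
>    - *Cheap phase.* Starting from $d=0$, apply $d\leftarrow g+\beta Q_{j-1,t}\,d$ exactly $\lceil3B\rceil$ times. Then set $y\leftarrow y+d$.
> 4. Return $\mathrm{Agg}_{\eta_j\|x\|}(y)$, using a fresh offset.

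Algorithm 3 builds the models from the shortest horizon upward. It then uses (2) to correct the current values. We call one pass through its while loop a *round*.

> **Algorithm 3: Value Iteration with Nested Aggregation**
>
> Input: $\varepsilon\in(0,1/2]$.
>
> 1. Set $V=0$ and $\rho=r=T0$.
> 2. While $\|\rho\|>\varepsilon$:
>    - For $j=0,\dots,J-1$, build $Q_{j,1},\dots,Q_{j,m}$ by $m$ runs of Algorithm 1, answering requests with $\mathrm{Product}(j,\cdot)$.
>    - Set $V'=V+\rho+\gamma H\cdot\mathrm{Product}(J,\rho)$ and $\rho'=TV'-V'$.
>    - If $\|\rho'\|\le\|\rho\|/2$, set $(V,\rho)\leftarrow(V',\rho')$.
> 3. Return $V$.

### 3.3 Convergence

All proofs are given in the appendix.

**Theorem 1.** *For every policy evaluation problem, Algorithm 3 stops almost surely. Its output always satisfies $\|TV-V\|\le\varepsilon$ and $\|V-V^*\|\le\varepsilon H$. The expected number of backups is at most*
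$$H^{11/J}L^{O(J)}\log(1/\varepsilon),$$
*and the expected number of other operations is at most $nH^{14/J}L^{O(J)}\log(1/\varepsilon)$. In particular, with $J=\lceil\sqrt{\log_2H/\log_2L}\,\rceil$, the expected number of backups is at most*
$$L^{O(1)}\,2^{O(\sqrt{\log H\,\log L})}\,\log(1/\varepsilon).$$

For every $\alpha\in(0,1]$, the last bound is at most $H^\alpha L^{O(1/\alpha)}\log(1/\varepsilon)$. It is therefore $H^{o(1)}\log(1/\varepsilon)$ whenever $\log n=H^{o(1)}$.

The saving does not come from encoding the matrix in the digits of a real number. Every product in Algorithm 2 is aggregated before it is used, which leaves $O(JL)$ bits per state.

## 4 Lower bounds

Value iteration started from the constant vector $H/2$ has error at most $\gamma^kH/2$ after $k$ backups. The next two results impose no span condition and allow arbitrary real requests. The first shows that Theorem 1 needs randomness.

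**Theorem 2.** *For every deterministic algorithm making at most $k\ge1$ backups, there is a policy evaluation problem with $2k(k+1)^2$ states on which its output $V$ satisfies $\|V-V^*\|\ge\gamma^kH/4$.*

The second shows that, for control, the bound for value iteration is exactly optimal.

**Theorem 3.** *For every randomized algorithm making at most $k\ge1$ backups, there is an MDP with deterministic transitions, $O(k^3)$ states and $O(k^2)$ actions on which its output $V$ satisfies $\|V-V^*\|\ge\gamma^kH/2$ with probability at least $9/10$.*

Control is harder because a backup reports only the best action at each state. An action that matters later can stay hidden behind the others until the values of its successors are known.

## 5 Discussion

For policy evaluation, the linear dependence on the horizon can be removed by randomization. For control it cannot. In our algorithm, value-based aggregation serves a different purpose than in [2]: it hides the random models from later iterates, so that a few models can serve a long adaptive computation.

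The result is asymptotic. We have not optimized the exponents and make no claim about practical speed.

Two questions remain. The first is whether $\mathrm{polylog}(nH/\varepsilon)$ backups suffice for evaluation. The second is whether Theorem 3 holds with a bounded number of actions and polynomially many states.

## A Appendix

### A.1 Preliminaries

We use three lemmas, proved in Sections A.6–A.8. The first counts calls and holds for every outcome of the random choices.

**Lemma 1.** *For a sufficiently large absolute constant $c$, we have $X\ge48nH$ and $J\le m\le X$. Moreover, each round calls each routine $\mathrm{Product}(j,\cdot)$ at most $\min\{X,\,H^{11/J}L^{O(J)}\}$ times.*

In particular, $\eta_j\le X^{-5}\le\theta^4/(4n)$ and $4B\eta_j\le1$ for all $j$. So if $Q$ is built from $\mathcal O(R_j,\eta_j)$, Proposition 1 gives, for each fixed $x$,
$$\Pr\Big(\|(Q-R_j)x\|>\frac{\|x\|}{4B}\Big)\le2nX^{-6}\le X^{-4}.\tag{4}$$

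The second lemma says that nearby vectors usually have the same aggregate.

**Lemma 2.** *Fix $V$ and $\zeta>0$. With probability at least $1-2n\zeta/\Delta$ over the offset, $\mathrm{Agg}_\Delta(V')=\mathrm{Agg}_\Delta(V)$ for all $V'$ with $\|V'-V\|\le\zeta$.*

The third analyzes one call on a fixed input.

**Lemma 3.** *Fix $j<J$ and $x\ne0$. Suppose that all calls to $\mathrm{Product}(j,\cdot)$, including those used to build $Q_{j,1},\dots,Q_{j,m}$, are answered by $\mathcal O(R_j,\eta_j)$. Then, with probability at least $1-mX^{-4}$, the vector $y$ computed in step 3 of $\mathrm{Product}(j+1,x)$ satisfies*
$$\|y-R_{j+1}x\|\le5B\eta_j\|x\|.$$

### A.2 Proof of Theorem 1

Condition on $V$ and $\rho=TV-V$ at the start of a round. We show that the round accepts $V'$ with probability at least $1/2$.

For $0\le j\le J$, let *experiment $j$* be the round in which every call to $\mathrm{Product}(j,\cdot)$ is answered by $\mathcal O(R_j,\eta_j)$, and the lower levels are omitted. Experiment $0$ is the actual round.

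**Experiment $J$ always accepts.** By (2), $V^*=V+\rho+\gamma HR_J\rho$. Therefore
$$\|V'-V^*\|\le H\eta_J\|\rho\|/2\le\|\rho\|/4,$$
and (1) gives $\|\rho'\|\le\|\rho\|/2$.

**Consecutive experiments are close.** Fix $j<J$. The *caller* is the part of the round above $\mathrm{Product}(j+1,\cdot)$. It consists of the construction of the models $Q_{j',t}$ for $j'\ge j+1$, the routines $\mathrm{Product}(j',\cdot)$ for $j'\ge j+2$, and the final test. The caller interacts with the rest of the round only by sending requests to level $j+1$ and reading the answers.

Couple experiments $j$ and $j+1$ by giving the caller the same random choices in both. Also use the same offset $\omega_i$ to aggregate the $i$-th answer of level $j+1$. In experiment $j$, reserve independent offsets $\omega_{i,1},\dots,\omega_{i,m}$ for the $m$ oracle requests made while computing that answer.

Let $x_1,x_2,\dots$ be the requests to level $j+1$ *in experiment $j+1$*. There are at most $X$ of them. Each $x_i$ is determined by the caller's choices and $\omega_1,\dots,\omega_{i-1}$. It is therefore independent of the collection consisting of $\omega_i$, the offsets $\omega_{i,t}$ and the models $Q_{j,t}$.

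For $x_i\ne0$, let $y_i$ be the vector that step 3 of Algorithm 2 computes from $x_i$ with these models and offsets. Consider two events:

- $\|y_i-R_{j+1}x_i\|\le5B\eta_j\|x_i\|$. By Lemma 3, this fails with probability at most $mX^{-4}\le X^{-3}$.
- At width $\eta_{j+1}\|x_i\|$ and offset $\omega_i$, every vector within $5B\eta_j\|x_i\|$ of $R_{j+1}x_i$ has the same aggregate as $R_{j+1}x_i$. By Lemma 2, this fails with probability at most $10nB\eta_j/\eta_{j+1}=10nBX^{-5}\le X^{-3}$.

With probability at least $1-2X^{-2}$, both events hold for every $i$ with $x_i\ne0$. In that case the experiments agree, by induction on $i$. Indeed, if their first $i-1$ answers agree, the $i$-th request in experiment $j$ is also $x_i$. If $x_i=0$, both answers are $0$. Otherwise, the answer in experiment $j$ is the aggregate of $y_i$, which equals the aggregate of $R_{j+1}x_i$.

The acceptance probabilities of consecutive experiments thus differ by at most $2X^{-2}$. Hence the actual round accepts with probability at least $1-2JX^{-2}\ge1/2$.

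**Cost and accuracy.** Initially $\|\rho\|\le1$, and each accepted round halves it. The expected number of rounds is therefore at most $2\lceil\log_2(1/\varepsilon)\rceil$. The accuracy claims follow from the stopping rule and (1).

A round uses at most one backup per call to level $0$, and one more for $\rho'$. Lemma 1 then gives the bound on backups. Apart from its recursive calls, a call to Algorithm 2 costs $O(nmBK)=nB^3L^{O(1)}$ operations. Algorithm 1 costs $O(n)$ operations per request. Summing over the levels gives the bound on other operations.

Finally, the stated choice of $J$ is admissible because $\log_2L\ge1$. It satisfies
$$\frac{\log_2H}{J}\le\sqrt{\log_2H\log_2L},\qquad J\log_2L\le\sqrt{\log_2H\log_2L}+\log_2L,$$
which gives the last bound. ∎

### A.3 Proof of Theorem 2

Assume that exactly $k$ requests $V_1,\dots,V_k$ are made, and let $N=2k(k+1)$. The states are the pairs $(i,a)$ with layer $0\le i\le k$ and $1\le a\le N$. The instance is described by vectors $\sigma_0,\dots,\sigma_k\in[-1,1]^N$, where $\sigma_i$ sums to zero for $i<k$.

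State $(0,a)$ is absorbing and has cost $(1+\sigma_0(a))/2$. For $i\ge1$, state $(i,a)$ has cost $1/2$ and moves to $(i-1,b)$ with probability $(1+\sigma_i(a)\sigma_{i-1}(b))/N$. Thus, for $i\ge1$,
$$(TV)(i,a)=\frac12+\frac\gamma N\sum_bV(i-1,b)+\frac{\gamma\,\sigma_i(a)}N\big\langle\sigma_{i-1},V(i-1,\cdot)\big\rangle.\tag{5}$$

We choose the vectors as the algorithm runs. When $V_q$ arrives, let $\sigma_{q-1}$ be a vertex of the polytope
$$\big\{\sigma\in[-1,1]^N:\ \langle\sigma,\mathbf 1\rangle=0,\ \ \langle\sigma,V_p(q-1,\cdot)\rangle=0\text{ for all }p\le q\big\}.$$
This polytope contains $0$ and has at most $k+1$ equality constraints. So all but at most $k+1$ coordinates of a vertex equal $\pm1$.

The answer $TV_q$ is now determined. On layers $i<q$, it involves only $\sigma_0,\dots,\sigma_{q-1}$. On layers $i\ge q$, the last term of (5) vanishes, because $\sigma_{i-1}$ is chosen at request $i\ge q$ and is orthogonal to $V_q(i-1,\cdot)$. In particular, no answer depends on $\sigma_k$.

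Induction on $i$ in (5) gives $V^*(i,a)=H/2+\kappa_i\sigma_i(a)$, where
$$\kappa_i=\frac{\gamma^iH}2\prod_{j<i}\frac{\|\sigma_j\|_2^2}N.$$
Consequently,
$$\kappa_k\ge\frac{\gamma^kH}2\Big(1-\frac{k(k+1)}N\Big)=\frac{\gamma^kH}4.$$
The choices $\sigma_k=\mathbf 1$ and $\sigma_k=-\mathbf 1$ lead to the same output, but their values on layer $k$ differ by $2\kappa_k$. The error is at least $\kappa_k$ for one of them. ∎

### A.4 Proof of Theorem 3

Assume again that exactly $k$ requests are made, and let $N=10(k^2+1)$. The states are the pairs $(i,a)$ with $0\le i\le k$ and $a\in\mathbb Z_N$, and the action set is $\mathbb Z_N$. Draw $a_0,\dots,a_k$ independently and uniformly from $\mathbb Z_N$.

The states of layer $0$ are absorbing. All costs are $1$, except that $(0,a_0)$ has cost $0$. For $i\ge1$, action $b$ moves $(i,a)$ to $(i-1,b)$, with one exception: if $b=a_{i-1}$ and $a\ne a_i$, it moves to $(i-1,b+1)$. Hence
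$$V^*(i,a_i)=H-\gamma^iH,\qquad V^*(i,a)=H\quad\text{for }a\ne a_i.$$
For $i\ge1$, unless $a_{i-1}$ is the unique minimizer of $V(i-1,\cdot)$, we have
$$(TV)(i,a)=1+\gamma\min_bV(i-1,b)\quad\text{for all }a.\tag{6}$$

Consider a reference run of the algorithm with the same random choices. Its $q$-th request $V_q$ is answered correctly on layers $i<q$ and by formula (6) on layers $i\ge q$. By induction, the first $q$ answers depend on the instance only through $a_0,\dots,a_{q-1}$.

For $i\ge q$, the index $a_{i-1}$ is therefore independent of $V_q$. It is the unique minimizer of $V_q(i-1,\cdot)$ with probability at most $1/N$. A union bound over the pairs $(q,i)$ shows that the reference run and the true run coincide except with probability at most $k^2/N$.

An output with error less than $\gamma^kH/2$ has $a_k$ as its unique minimizer on layer $k$. The reference output is independent of $a_k$, so it has this property with probability at most $1/N$. The true error is thus less than $\gamma^kH/2$ with probability at most $(k^2+1)/N=1/10$. By averaging, the same bound holds for some fixed choice of $a_0,\dots,a_k$. ∎

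### A.5 Proof of Proposition 1

Fix a state $s$ and a repetition $i$, and write $p_u=R(s,u)$. Let $\tau_1\le\tau_2$ be the two smallest of the numbers $E_u/p_u$, reading $E_u/0$ as $\infty$, and let $u^*$ attain $\tau_1$. Then $u^*$ has law $p$, and $\tau_1\sim\mathrm{Exp}(1)$. Given $u^*$ and $\tau_1$, the difference $\tau_2-\tau_1$ is exponential with rate $1-p_{u^*}\le1$, and is infinite if that rate is zero.

Put $\lambda=1+\ln(n/\theta)$ and
$$z_u=p_uw(u),\qquad Z=\sum_uz_u,\qquad D=\sum_{u\ne v:\ h(u)=h(v)}z_uz_v,$$
where the last sum is over ordered pairs. Since $\Pr(1/E_u>a)\le\min\{1,1/a\}$, integration gives $\mathbb E\,w(u)\le\lambda$. Hence $\mathbb EZ\le\lambda$. Also, $\mathbb E[D\mid w]\le Z^2/M$.

Each of the following five statements fails with probability at most $\theta$:
$$\min_uE_u\ge\frac\theta n,\qquad \tau_1\le\frac1\theta,\qquad \tau_2-\tau_1\ge\theta,\qquad Z\le\frac\lambda\theta,\qquad D\le\frac{Z^2}{M\theta}.$$
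The first and third bounds follow from the exponential law, and the others from Markov's inequality.

Suppose all five hold. Then $z_u=p_u/E_u$ for all $u$, and every $u\ne u^*$ satisfies
$$z_{u^*}-z_u\ge\frac1{\tau_1}-\frac1{\tau_1+\theta}\ge\frac{\theta^3}2.$$
Moreover, $D\le\lambda^2/(M\theta^3)\le\theta^6/64$.

For a mega-state $G$, let $z(G)=\sum_{u\in G}z_u$, and let $\mu$ be the largest term of this sum, or $0$ if $G$ is empty. All states in $G$ share a label, so
$$(z(G)-\mu)^2\le z(G)\,(z(G)-\mu)\le\sum_{u\in G}z_u\,(z(G)-z_u)\le D.$$
Thus $z(G)\le\mu+\theta^3/8$.

Coordinate $s$ of the exact product for $G$ is $z(G)$. The oracle changes it by at most $\eta n/(2\theta)\le\theta^3/8$. The mega-state containing $u^*$ therefore has answer at least $z_{u^*}-\theta^3/8$, while every other mega-state has answer at most $z_{u^*}-\theta^3/4$. This holds for each bit position, so $F_i(s)=u^*$.

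We conclude that $\Pr(F_i(s)\ne u^*)\le5\theta$. For $\|x\|=1$, it follows that
$$|\mathbb E\,x(F_i(s))-(Rx)(s)|\le10\theta.$$
The $K$ repetitions are independent because the oracle uses fresh offsets. By Hoeffding's inequality, $(Qx)(s)$ is more than $2\theta$ from its mean with probability at most $2e^{-2K\theta^2}$. A union bound over $s$ completes the proof. No independence between rows is needed. ∎

### A.6 Proof of Lemma 1

Building the $m$ models of one level takes $W=2mKM\lceil\log_2n\rceil$ requests. If $N_j$ is the number of calls to level $j$ in a round, then $N_J=1$ and $N_j\le mN_{j+1}+W$. Since $m\ge2$, this gives $N_j\le(W+1)m^J$ for every $j$.

Take $c\ge4$, so that $X\ge64nH$. With implied constants independent of $c$,
$$J=O(\sqrt L),\qquad m=O(cL^{3/2}),\qquad K=O(cB^2L),\qquad M=O(B^9L^2).$$
Therefore $(W+1)m^J\le B^{11}(cL)^{O(J)}$. The binary logarithm of this quantity is at most
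$$11L+O\big(\sqrt L\,\log(cL)\big)=O(L\log c).$$
For a sufficiently large absolute constant $c$, this is at most $cL=\log_2X$. With $c$ fixed, the count is also at most $H^{11/J}L^{O(J)}$. Finally, $J\le m$ by the definition of $m$, and $m\le(W+1)m^J\le X$. ∎

### A.7 Proof of Lemma 2

For each state $s$, the segment $[V(s)-\zeta,V(s)+\zeta]$ contains an interval endpoint with probability at most $2\zeta/\Delta$. If this happens for no $s$, then $V'(s)$ and $V(s)$ lie in the same interval for every $s$ and every $V'$ with $\|V'-V\|\le\zeta$. ∎

### A.8 Proof of Lemma 3

By scaling, assume $\|x\|=1$. Write $R=R_j$, $\eta=\eta_j$ and $y^*=R_{j+1}x$. Let $y_t$ be the iterate after $t$ steps, and put $e_t=y^*-y_t$. Then $\|e_0\|=\|y^*\|\le1$.

The models $Q_{j,1},\dots,Q_{j,m}$ are independent. The vector $e_{t-1}$ depends only on the first $t-1$ models and the offsets of the first $t-1$ global phases, so it is independent of $Q_{j,t}$. By (4), with probability at least $1-mX^{-4}$,
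$$\|(Q_{j,t}-R)e_{t-1}\|\le\frac{\|e_{t-1}\|}{4B}\quad\text{for all }t\le m.\tag{7}$$

Assume (7). Consider step $t$, write $e=e_{t-1}$ and $Q=Q_{j,t}$, and suppose $\|e\|\le1$. The request $(1-\beta)x+\beta y_{t-1}$ has norm at most $2$, so the oracle's error $\xi$ satisfies $\|\xi\|\le\eta$. By (3), the global phase produces
$$g=(I-\beta R)e+\xi.$$

Let $d^*=(I-\beta Q)^{-1}g$. Then
$$e-d^*=(I-\beta Q)^{-1}\big(\beta(R-Q)e-\xi\big).$$
Since $Q$ is stochastic, $(I-\beta Q)^{-1}$ has operator norm $B$. Together with (7), this gives
$$\|e-d^*\|\le\tfrac14\|e\|+B\eta.$$

The cheap phase returns $d=d^*-(\beta Q)^{\lceil3B\rceil}d^*$, and $\beta^{\lceil3B\rceil}\le\exp(-3)\le1/20$. Hence
$$\|e_t\|=\|e-d\|\le\|e-d^*\|+\frac{\|e\|+\|e-d^*\|}{20}\le\tfrac12\|e\|+2B\eta.$$
Because $4B\eta\le1$, we again have $\|e_t\|\le1$, so the argument applies at every step. Unrolling the recursion and using $2^{-m}\le\eta_0\le\eta$, we obtain
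$$\|e_m\|\le2^{-m}+4B\eta\le5B\eta.\qquad∎$$
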